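# An Exponential Gap Between Iterative And Direct Methods For Real-Time Yule-Walker Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In real-time linear prediction, a least squares estimator of order $n$ is refitted whenever a sample arrives and is then used to predict the next sample. For the Yule-Walker estimator, each sample generally changes the Toeplitz normal matrix by a matrix of full rank, and one conjugate gradient iteration costs $O(n\log n)$ operations. We prove that the prediction made by the $k$th iterate can be computed exactly, without forming the iterate, in $O(k^6\log^2 n)$ arithmetic operations per sample. This bound holds for all real data, in the worst case and with no delay, with a circulant or Toeplitz preconditioner renewed every $n$ samples. With a larger power of $k$, it extends to the other classical windowing methods and to FIR system identification.

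Now let the data be stationary and Gaussian, with spectral density bounded above and away from zero, and fix $\nu,\beta>0$. After $n^{1+\nu}$ samples, $O(\log^2 n)$ operations per sample give, with high probability, the prediction of a filter within relative distance $n^{-\beta}$ of the Yule-Walker estimator. On the same data, every direct method, meaning one that is exact in exact arithmetic, almost surely needs at least $\lfloor n/2\rfloor$ operations for each sample after the first $2n+1$.

**Key Words.** Least squares estimations, Yule-Walker equation, Toeplitz matrix, preconditioned conjugate gradient method, Wiener-Hopf factorization, real-time computation, lower bounds.

**AMS Subject Classifications.** 65F10, 15B05, 62M20, 68Q17

## 1 Introduction

### 1.1 Background

Linear prediction and finite impulse response (FIR) system identification are basic tasks in speech processing, equalization and echo cancellation. In these applications the samples arrive one at a time, and an output is often due before the next one is read.

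Let $x_1,x_2,\ldots$ be real samples and let $n\ge2$. At time $t$, put $\rho_j=\sum_{s=1}^{t-j}x_sx_{s+j}$. The Yule-Walker estimator of order $n$ is the solution of

$$A_t\mathbf b_t=\mathbf r_t,\qquad A_t=[\rho_{|i-j|}]_{i,j=0}^{n-1},\qquad \mathbf r_t=[\rho_1,\ldots,\rho_n]^T. \tag{1}$$

Its prediction of the next sample is

$$\hat x_{t+1}=\mathbf x_t^T\mathbf b_t,\qquad \mathbf x_t=[x_t,\ldots,x_{t-n+1}]^T. \tag{2}$$

Thus one number comes in and one number goes out at each step. We ask how much work is needed in between, and how much of it an iterative method can save over a direct one.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Constants independent of the data, such as roots of unity, are stored in advance. An algorithm has *cost $K$ per sample* if it performs at most $K$ operations between any two consecutive samples and delivers each output before reading the next sample.

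### 1.2 Fast Methods For Toeplitz And Recursive Problems

A single system (1) can be solved directly in $O(n\log^2n)$ operations [1, 4]. The conjugate gradient method with a circulant preconditioner [6, 7] takes $O(n\log n)$ operations per iteration. Ng and Chan [16] applied it to (1) and to the normal equations of three other windowing methods. They proved that the preconditioned spectrum is clustered with high probability when about $n^{3+\nu}$ samples of a suitable stationary process are available. They closed by proposing the method for real-time use. Ng and Plemmons [17] developed adaptive filters of this kind, again with $O(n\log n)$ operations per iteration. The gain over direct solvers is thus a factor of at most $\log n$.

For the pre-windowed and covariance methods with untapered data, a new sample changes the normal matrix by a matrix of bounded rank. This leads to the $O(n)$ recursive least squares algorithms [8, 15] and to the faster block versions of Slock and Maouche [20]. These recursions do not apply to (1), because $A_t-A_{t-1}$ generally has rank $n$. The sums $\rho_j$ can be updated recursively, even for some tapered windows [2], but this alone takes $O(n)$ operations per sample and leaves the system unsolved. One may also keep old coefficients for many steps, but then a different quantity is computed. We know of no earlier method that approximates (2) to any prescribed power of $1/n$ at cost $o(n)$ per sample.

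A *fixed* filter of length $n$ can be run without delay at cost $O(\log^2n)$ per sample, see Fischer and Stockmeyer [10] and Gardner [12]. The order of arrival matters here. If inputs are changed and outputs are requested in arbitrary positions, even convolution needs $\Omega(\sqrt n)$ operations per request in algebraic models, see Frandsen, Hansen and Miltersen [11].

### 1.3 Outline

We show that the prediction obtained from $k$ preconditioned conjugate gradient iterations, restarted on the new system at every sample, can be computed at cost $O(k^c\log^2n)$ per sample. Here $c=6$ for (1), and the preconditioner is renewed every $n$ samples. No statistical assumption is needed. For linear processes with sub-Gaussian innovations and spectral density bounded above and away from zero, a bounded number of iterations gives relative accuracy $n^{-\beta}$ with high probability after $n^{1+\nu}$ samples. The cost is then $O(\log^2n)$ per sample. In contrast, computing (2) exactly takes at least $\lfloor n/2\rfloor$ operations at each $t\ge 2n+2$, for almost all data.

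The quantities needed by the conjugate gradient method can be read from a formal Wiener-Hopf factorization. Our main idea is to represent the samples that have not yet arrived by a bounded number of indeterminates, and to factorize with these indeterminates in place. Only the $O(kh)$ central coefficients of the factors then affect the next $h$ outputs, however large $n$ is.

Several ingredients are classical. They are formal factorization (Baxter [3]), the doubled symbol of a finite Toeplitz matrix (see Deift [9]), the relation between conjugate gradients and moments [14], and dyadic scheduling [10, 12]. The lower bound uses the transcendence degree method of Motzkin and Belaga, see [5, Chapter 5].

In §2, we prove a general theorem on Toeplitz matrices with changing symbols. In §3, we apply it to the four windowing methods, analyze the convergence probabilistically, and show that the eigenvalues of $A_t$ can also be tracked. In §4, we prove the lower bound. Concluding remarks are given in §5.

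## 2 Results For Changing Toeplitz Matrices

For a Laurent polynomial $f(z)=\sum f_iz^i$, let $A_n[f]=[f_{i-j}]_{i,j=0}^{n-1}$ and $\tilde f(z)=f(1/z)$. Thus $A_n[f]^T=A_n[\tilde f]$. We say that $f$ has *width* $L$ if $f_i=0$ for $|i|>L$. The unit vectors are $\mathbf e_0,\ldots,\mathbf e_{n-1}$.

If $F$ is a $q$-by-$q$ matrix of Laurent polynomials, $A_n[F]$ denotes the matrix with blocks $A_n[F_{\alpha\beta}]$. The *moment* $\mu_j(F)$ is the $q$-by-$q$ matrix formed by the $(0,0)$ entries of the blocks of $A_n[F]^j$.

A *running sum* is a sequence of Laurent polynomials

$$u_t(z)=\xi_1\tau+\cdots+\xi_t\tau^t+v^0\tau^t,\qquad \tau=\gamma z^e,\quad e\in\{-1,0,1\}. \tag{3}$$

Here $e$ and the complex numbers $\gamma\ne0$ and $v^0$ are known in advance, whereas the input $\xi_t$ is revealed at step $t$. Examples are $\sum_{s\le t}x_sz^{\pm s}$, the monomials $z^{\pm t}$ and, with $\tau=1$, any sequence of scalars revealed one at a time.

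**Theorem 1** *Fix positive integers $d,p,q$. Let $F(z;\mathbf v)$ be a given $q$-by-$q$ matrix whose entries are Laurent polynomials of width $O(n)$ in $z$ and polynomials of total degree at most $p$ in $\mathbf v=(v_1,\ldots,v_d)$. Let $\mathbf u_t$ be a vector of $d$ running sums, and let $k\ge1$. After a preparation of $O(k^{d+3}n\log n)$ operations, the moments*

$$\mu_j\big(F(z;\mathbf u_t(z))\big),\qquad 0\le j\le k,$$

*can be delivered at each step $t=1,\ldots,2n$ with $O(k^{d+3}\log^2n)$ operations in that step. The storage is $O(k^{d+2}n)$.*

The proof needs three lemmas. Let $\zeta$ be a further indeterminate. Let $\mathcal G$ be the set of $2q$-by-$2q$ matrices

$$\Phi=I+\sum_{j=1}^k\zeta^j\Phi_j(z;\mathbf v),$$

where $\Phi_j$ is a Laurent polynomial in $z$ and a polynomial of total degree at most $pj$ in $\mathbf v$. Products are taken modulo $\zeta^{k+1}$. Then $\mathcal G$ is a group, the inverse of $\Phi$ being $\sum_{j=0}^k(I-\Phi)^j$.

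Let $\mathcal G^+$ be the subgroup in which $\Phi_1,\ldots,\Phi_k$ contain only nonnegative powers of $z$, and $\mathcal G^-$ the subgroup in which they contain only negative powers.

**Lemma 1** *Every $\Phi\in\mathcal G$ has a unique factorization $\Phi=\Phi^-\Phi^+$ with $\Phi^\pm\in\mathcal G^\pm$. If $\Phi$ has width $L\ge1$, so do its factors, and they can be computed in $O(k^{d+1}L(k+\log L))$ operations.*

**Proof:** Comparing coefficients of $\zeta^j$, the factorization is equivalent to

$$\Phi_j^-+\Phi_j^+=\Phi_j-\sum_{i=1}^{j-1}\Phi_i^-\Phi_{j-i}^+,\qquad 1\le j\le k. \tag{4}$$

Splitting the right hand side into negative and nonnegative powers determines $\Phi_j^\pm$. The degree bound follows by induction. So does the width bound, since an exponent in $[-L,-1]$ plus one in $[0,L]$ lies in $[-L,L]$.

We represent the polynomials by their values on a grid of roots of unity, with $O(k)$ points for each $v_i$ and $O(L)$ points for $z$. The grid has $O(k^dL)$ points. For each $j$, (4) takes $O(k)$ pointwise products and a bounded number of Fast Fourier Transforms (FFTs) on this grid. □

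**Lemma 2** *Let*

$$\Phi=I-\zeta G,\qquad G=\begin{bmatrix}F&-z^nF\\ z^{-n}F&-F\end{bmatrix}. \tag{5}$$

*Then $\sum_{j=0}^k\zeta^j\mu_j(F)$ is the upper left $q$-by-$q$ block of $(\Phi^+|_{z=0})^{-1}$.*

**Proof:** Let $\Pi$ delete the negative powers of $z$, and let $\Pi_n$ keep only the powers $z^0,\ldots,z^{n-1}$. Write $(\Phi^+)^{-1}=\sum_j\zeta^jN_j$. Since $(I-\zeta G)(\Phi^+)^{-1}=\Phi^-$ and $\Pi\Phi^-=I$, we have

$$N_0=I,\qquad N_j=\Pi(GN_{j-1}).$$

Put $V_1=[I,\ -z^nI]$ and $V_2=[I,\ z^{-n}I]^T$. Then $G=V_2FV_1$ and $V_1\Pi(V_2K)=\Pi_nK$ for every $q$-by-$q$ Laurent polynomial $K$. Hence the matrices $K_j=V_1N_j[I,\ 0]^T$ satisfy

$$K_0=I,\qquad K_j=\Pi_n(FK_{j-1}).$$

The map $K\mapsto\Pi_n(FK)$ is multiplication of the coefficient vectors by $A_n[F]$. Therefore $\mu_j(F)$ is the constant term of $K_j$, which is the upper left block of $N_j|_{z=0}$. □

For $\Phi\in\mathcal G$, let $[\Phi]_L$ be the pair $(\Phi^-,\Phi^+)$ with all powers $z^i$, $|i|>L$, deleted. A *substitution of width $h$* replaces each $v_i$ by $a_i(z)v_i+b_i(z)$, where $a_i$ and $b_i$ have width $h$. It is a homomorphism of $\mathcal G$ into itself. It need not preserve $\mathcal G^+$ or $\mathcal G^-$, so it forces a new factorization. The next lemma shows that the central part of the new factorization can be found locally.

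**Lemma 3** *Let $\sigma$ be a substitution of width $h\ge1$, and let $L'=L-pkh\ge0$. If $[\Phi]_L=(\Psi^-,\Psi^+)$, then*

$$[\sigma\Phi]_{L'}=[\sigma(\Psi^-\Psi^+)]_{L'}.$$

*This pair can be computed from $[\Phi]_L$ and $\sigma$ in $O(k^{d+1}L(k+\log L))$ operations, whatever the width of $\Phi$.*

**Proof:** We have $\Psi^\pm\in\mathcal G^\pm$. Put

$$E^-=\Phi^-(\Psi^-)^{-1},\qquad E^+=(\Psi^+)^{-1}\Phi^+,$$

so that $\Phi=E^-\Psi^-\Psi^+E^+$. Since $E^+-I=(\Psi^+)^{-1}(\Phi^+-\Psi^+)$, all exponents of $z$ in $E^+-I$ exceed $L$. Likewise, all exponents in $E^--I$ are below $-L$.

The matrices $E^\pm$ belong to $\mathcal G$, so they have degree at most $pk$ in $\mathbf v$. Hence $\sigma$ moves their exponents by at most $pkh$. All exponents in $\sigma E^+-I$ therefore exceed $L'$, and all those in $\sigma E^--I$ are below $-L'$. In particular, $\sigma E^\pm\in\mathcal G^\pm$.

Let $\sigma(\Psi^-\Psi^+)=R^-R^+$ be the factorization of Lemma 1. Then

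$$\sigma\Phi=\big((\sigma E^-)R^-\big)\big(R^+(\sigma E^+)\big),$$

and by uniqueness this is the factorization of $\sigma\Phi$. Its factors differ from $R^-$ and $R^+$ only in powers $z^i$ with $|i|>L'$. This proves the identity.

The product $\Psi^-\Psi^+$ has width $L$ and is formed on a grid as in Lemma 1. Its image under $\sigma$ has width $2L$. To find the image, we evaluate at $O(L)$ roots of unity in $z$. For each such value and each power of $\zeta$, we make $O(k^{d-1})$ affine changes of variable in univariate polynomials of degree at most $pk$. Each takes $O(k^2)$ operations by Horner's rule, giving $O(k^{d+2}L)$ in all. We then interpolate by FFTs and apply Lemma 1. □

**Proof of Theorem 1:** Let $\Phi^{(0)}$ be the matrix (5). Let $\Phi^{(t)}$ be obtained from it by the substitution

$$v_i\mapsto\sum_{s=1}^t\xi_{i,s}\tau_i^s+\tau_i^tv_i.$$

Then $\Phi^{(a+h)}$ is obtained from $\Phi^{(a)}$ by

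$$v_i\mapsto\sum_{s=1}^h\xi_{i,a+s}\tau_i^s+\tau_i^hv_i,$$

which has width $h$. Define the *summary* $\Sigma(a,\ell)=[\Phi^{(a)}]_{pk\ell}$. By Lemma 3, for $1\le h\le\ell=O(n)$, the inputs of steps $a+1,\ldots,a+h$ allow us to pass

$$\text{from }\Sigma(a,\ell)\text{ to }\Sigma(a+h,\ell-h)\text{ in }O(k^{d+3}\ell\log n)\text{ operations.} \tag{6}$$

Let $J$ be the least integer with $2^J\ge2n$. The summaries of *level* $j$, $0\le j\le J$, are $\Sigma(a,3\cdot2^j)$, where $a$ is a multiple of $2^j$ and $0\le a<2n$. Those with $a=0$ are found in the preparation by factorizing $\Phi^{(0)}$. We arrange that each of the others is complete at the end of step $a+2^j$.

Let $a>0$, so that $j<J$. Let $a'$ be the largest multiple of $2^{j+1}$ not exceeding $\max\{0,a-2^{j+1}\}$. By induction on time, the summary $\Sigma(a',6\cdot2^j)$ of level $j+1$ is complete at the end of step $a$. Also $a-a'\le3\cdot2^j$. Thus (6), followed by truncation, gives $\Sigma(a,3\cdot2^j)$ from inputs already received. We spread this work evenly over the steps $a+1,\ldots,a+2^j$.

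Each level then uses $O(k^{d+3}\log n)$ operations per step, and there are $O(\log n)$ levels. A bounded number of summaries is kept on each level, which gives the storage bound.

In step $t$, once $\Sigma(t-1,3)$ is complete, one more use of (6) gives $(\Phi^{(t)})^+|_{z=0}$. Setting each $v_i$ equal to the constant $v_i^0$ commutes with (4), and turns $\Phi^{(t)}$ into the matrix (5) for $F(z;\mathbf u_t(z))$. Lemma 2 now gives the moments, after inverting a power series in $O(k^2)$ operations. □

Call a sequence of $n$-by-$n$ matrices *admissible* if it is a sum of a bounded number of products of a bounded number of factors $A_n[f(z;\mathbf u_t(z))]$. Here each $f$ is given in advance, has width $O(n)$ and has bounded degree in $\mathbf v$. Constant Toeplitz matrices are admissible, and so are sums and products of two admissible sequences.

**Corollary 1** *If $W_t$, $B_t$ and $U_t$ are admissible, then the numbers $\mathbf e_0^TW_tB_t^jU_t\mathbf e_0$, $0\le j\le k$, can be delivered within the bounds of Theorem 1.*

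**Proof:** By inserting identity factors, we may assume that all the products have the same length $\ell$. Form a directed graph with three distinguished vertices $1,2,3$. Add a path from $1$ to $2$ for each product in $W_t$, a closed path at $2$ for each product in $B_t$, and a path from $2$ to $3$ for each product in $U_t$. Each path has its own interior vertices, and its $\ell$ edges are labelled in order by the symbols of the factors.

Let $F$ be the weighted adjacency matrix. Summing over walks shows that the $(1,3)$ block of $A_n[F]^{\ell(j+2)}$ is $W_tB_t^jU_t$. Apply Theorem 1 with $\ell(k+2)$ in place of $k$. □

## 3 Least Squares Solutions In Real Time

### 3.1 Windowing Methods

Let real samples $x_t$ and $y_t$ arrive at time $t$, and put $x_s=y_s=0$ for $s\le0$. We fit $y_s$ by $\sum_{j=1}^nb_jx_{s-j}$. This is FIR system identification, and $y=x$ gives linear prediction.

A *window with $m$ terms* is a real sequence

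$$\omega_i=\sum_{l=1}^m\alpha_l\gamma_l^i\quad(0\le i<M),\qquad \omega_i=0\quad\text{otherwise}, \tag{7}$$

where $n\le M\le\infty$, the numbers $\alpha_l$ and $\gamma_l\neq0$ are complex, and $m$ is fixed. The *growing window* has $M=\infty$ and $\omega_i=1$. Sliding rectangular, exponential, Hann and Hamming windows also have the form (7).

At time $t$, the windowed data are $x_s^{(t)}=\omega_{t-s}x_s$ and $y_s^{(t)}=\omega_{t-s}y_s$. Put $t_0=t-M$ if $M<\infty$, and $t_0=0$ otherwise. For $t>n$, we minimize

$$\sum_s\Big(y_s^{(t)}-\sum_{j=1}^nb_jx_{s-j}^{(t)}\Big)^2$$

with one of four ranges of summation.

- (W1) *Correlation method*: $t_0<s\le t+n$.
- (W2) *Covariance method*: $t_0+n<s\le t$.
- (W3) *Pre-windowed method*: $t_0<s\le t$.
- (W4) *Post-windowed method*: $t_0+n<s\le t+n$.

Let $X=\sum_sx_s^{(t)}z^s$ and $Y=\sum_sy_s^{(t)}z^s$, and put

$$A_t=A_n[X\tilde X],\qquad P_t=A_n[z^{-t_0}X],\qquad Q_t=A_n[z^{-t}X].$$

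The matrix $A_t$ is the normal matrix of (W1). It is positive definite unless $X=0$. The matrices $P_t$ and $Q_t$ consist of the first and last $n$ rows of the data matrix of (W1). Hence the normal equations are $H_t\mathbf b_t=\mathbf r_t=U_t\mathbf e_0$, where

$$H_t=A_t-\chi_1P_t^TP_t-\chi_2Q_t^TQ_t,\qquad U_t=A_n[z^{-1}Y\tilde X]-\chi_1P_t^TA_n[z^{-t_0-1}Y]. \tag{8}$$

Here $(\chi_1,\chi_2)=(0,0),(1,1),(0,1),(1,0)$ for (W1)-(W4) respectively. The prediction is $\mathbf x_t^T\mathbf b_t$, and

$$\mathbf x_t^T=\mathbf e_0^TW_t,\qquad W_t=A_n\Big[z^{-t}\sum_{s\le t}x_sz^s\Big].$$

Equation (1) is the case of (W1) with the growing window and $y=x$.

**Lemma 4** *Let $a\ge0$ be a multiple of $n$, and let $t=a+h$, $1\le h\le2n$. As sequences in $h$, the matrices $A_t,H_t,U_t,U_t^T,W_t$ defined by the formulas above are admissible with $O(m)$ running sums. For the successive values of $a$, their symbols can be formed from the samples up to time $a$ in $O(n\log n)$ operations each. For equation (1), three running sums suffice.*

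**Proof:** Put

$$X_l=\sum_{0\le i<M}\gamma_l^ix_{a-i}z^{-i},\qquad u_l=\sum_{s=1}^hx_{a+s}(z/\gamma_l)^s,\qquad u_l'=\sum_{s=1}^hx_{a+s-M}(z/\gamma_l)^s.$$

Adding the samples that enter the window and removing those that leave it gives

$$z^{-a}X=\sum_{l=1}^m\alpha_l\gamma_l^h\big(X_l+u_l-\gamma_l^Mz^{-M}u_l'\big). \tag{9}$$

The last term is omitted if $M=\infty$. The same formula holds for $Y$, and its growing window case gives the symbol of $W_t$.

Now $X_l$ does not depend on $h$, while $\gamma_l^h$, $u_l$, $u_l'$, $z^{-h}$ and their images under $z\mapsto1/z$ are running sums. Thus every symbol is a polynomial of degree at most $4$ in $O(m)$ running sums. A monomial of such degree has width $8n$. We may therefore truncate its coefficient to width $9n$ without changing the Toeplitz matrix.

To form the truncated coefficients, we need $O(n)$ samples at the two ends of the window, and the $O(n)$ central coefficients of the products $X_l\tilde X_{l'}$ and $Y_l\tilde X_{l'}$. We store the latter. When $a$ increases by $n$, $X_l$ is replaced by $\gamma_l^nz^{-n}$ times the bracket in (9) with $h=n$, and similarly for $Y_l$. The factors $z^{-n}$ and $z^n$ cancel in the products. The central coefficients of the additional terms involve only $O(n)$ samples at the ends of the window. They are found by FFTs in $O(n\log n)$ operations.

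For (1), the only running sums needed are $\sum_{s=1}^hx_{a+s}z^s$, $\sum_{s=1}^hx_{a+s}z^{-s}$ and $z^{-h}$. □

### 3.2 Construction of the Predictions

For $t>n$, let $a$ be the multiple of $n$ with $a+n<t\le a+2n$. We allow three choices of the preconditioner $C$ at time $t$: the identity, T. Chan's circulant approximation of $A_a$ [7], or $A_a$ itself. If $A_a=0$, we take $C=I$.

In each case $C$ is positive definite, and an admissible expression for $C^{-1}$ can be found in $O(n\log^2n)$ operations. Indeed, the inverse of a circulant matrix is circulant. For a real symmetric positive definite Toeplitz matrix $A$, the vector $\mathbf g=A^{-1}\mathbf e_0$ can be computed in $O(n\log^2n)$ operations [1], and the Gohberg-Semencul formula [13] states that

$$A^{-1}=\frac1{g_0}\big(L_1L_1^T-L_2L_2^T\big). \tag{10}$$

Here $L_1$ and $L_2$ are the lower triangular Toeplitz matrices with first columns $[g_0,\ldots,g_{n-1}]^T$ and $[0,g_{n-1},\ldots,g_1]^T$.

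Let $\mathbf b_t^{(k)}$ be the $k$th conjugate gradient iterate for $H_t\mathbf b=\mathbf r_t$, with preconditioner $C$ and initial guess zero. If the iteration terminates earlier, let $\mathbf b_t^{(k)}=\mathbf b_t$.

**Theorem 2** *Fix a window with $m$ terms, one of the methods (W1)-(W4) and one of the three preconditioners. For each $k\ge1$ there is an algorithm with cost $O(k^c\log^2n)$ per sample which, for all real data, delivers $\mathbf x_t^T\mathbf b_t^{(k)}$ exactly at every time $t>n$ at which $H_t$ is positive definite. The exponent $c$ and the implied constant depend only on $m$. For equation (1), we can take $c=6$.*

**Proof:** The iterate minimizes the $H_t$-norm of the error over the span of $\mathbf p_j=(C^{-1}H_t)^jC^{-1}\mathbf r_t$, $0\le j<k$, see [19]. Define $\mathbf p_j$ by the same formula for all $j\ge 0$, and put $m_j=\mathbf r_t^T\mathbf p_j$ and $m_j'=\mathbf x_t^T\mathbf p_j$. Since $\mathbf p_i^TH_t\mathbf p_j=m_{i+j+1}$, we have

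$$\mathbf x_t^T\mathbf b_t^{(k)}=\sum_{j<k}\vartheta_jm_j',\qquad\text{where}\quad \sum_{j<k}m_{i+j+1}\vartheta_j=m_i\quad(0\le i<k). \tag{11}$$

This system is consistent, and all its solutions give the same vector $\sum_j\vartheta_j\mathbf p_j$, because the minimizer is unique. One solution is found in $O(k^3)$ operations. Moreover,

$$m_j=\mathbf e_0^TU_t^T(C^{-1}H_t)^jC^{-1}U_t\mathbf e_0,\qquad m_j'=\mathbf e_0^TW_t(C^{-1}H_t)^jC^{-1}U_t\mathbf e_0.$$

By Lemma 4, Corollary 1 supplies these numbers for $j<2k$, with $c=d+3$.

It remains to schedule the preparation. At each multiple $a$ of $n$, we start a new copy of the algorithm. During the next $\lfloor n/2\rfloor$ samples, it forms the symbols and $C^{-1}$ and carries out the preparation of Theorem 1. It then performs up to two steps per sample, so that it has caught up at time $a+n$. It delivers the outputs for $a+n<t\le a+2n$ and is then discarded. At most two copies are active at any time, and each has cost $O(k^c\log^2n)$ per sample. □

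Suppose that the ratio of the extreme eigenvalues of $C^{-1}H_t$ is at most $\kappa$. The standard estimate [19] is

$$\|\mathbf b_t^{(k)}-\mathbf b_t\|_{H_t}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|\mathbf b_t\|_{H_t}. \tag{12}$$

Thus, for arbitrary data, relative accuracy $\epsilon$ in this norm is reached at all such times with a cost per sample polynomial in $\kappa$, $\log(1/\epsilon)$ and $\log n$.

### 3.3 Probabilistic Analysis of the Cost

We make the following assumption (**A**) on the input and the window. Nothing is assumed about $y$.

(**A1**) For $t\ge1$, $x_t=\sum_{j\in\mathbb Z}\psi_jw_{t-j}$. The $w_j$ are independent, identically distributed real sub-Gaussian variables with mean $0$ and variance $1$. The $\psi_j$ are real and square summable, and the spectral density $S(\theta)=|\sum_j\psi_je^{ij\theta}|^2$ satisfies $0<S_{\min}\le S\le S_{\max}<\infty$ almost everywhere.

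(**A2**) Either the window is the growing one and $t>3n$, or else $M<\infty$, $\max_i|\omega_i|=1$ and $t\ge M+2n$.

The *effective sample size* is $N=t$ in the first case and $N=\sum_i\omega_i^2$ in the second. Assumption (A1) covers every zero-mean stationary Gaussian process whose spectral density has these bounds.

The next lemma is a concentration estimate of a standard kind, compare Xiao and Wu [21].

**Lemma 5** *Let (**A**) hold and let $C=A_a$. There are constants $K,c_0>0$, depending only on the process, with the following property. For $0<\eta\le1/2$, with probability at least $1-Kn\exp(-c_0\eta^2N/n)$, the matrix $H_t$ is positive definite and*

$$\|\mathbf b_t^{(k)}-\mathbf b_t\|_2\le K\eta^k\|\mathbf b_t\|_2\qquad\text{for all }k\ge1.$$

**Proof:** Let $\mathcal E$ denote expectation. The Hanson-Wright inequality [18] states that for a vector $\mathbf w$ of distinct variables $w_j$, a fixed matrix $B$ and $u>0$,

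$$\Pr\{|\mathbf w^TB\mathbf w-\mathcal E\,\mathbf w^TB\mathbf w|>u\}\le2\exp\Big(-c_1\min\Big\{\frac{u^2}{\|B\|_F^2},\frac{u}{\|B\|_2}\Big\}\Big), \tag{13}$$

where $c_1>0$ depends only on the law of $w_0$. A vector of consecutive samples $x_s$ is the image of the sequence $(w_j)$ under an operator of norm at most $S_{\max}^{1/2}$. By keeping finitely many $w_j$ and passing to the limit, (13) holds for this vector too, with another constant.

Put $\delta=\eta S_{\min}/48$. We may assume that $nS_{\max}\le\delta N$. Otherwise $\eta^2N/n$ is bounded, and the claim is empty for large $K$.

The matrix $A_t$ is the Toeplitz matrix generated by

$$g(\theta)=\sum_{|s-s'|<n}x_s^{(t)}x_{s'}^{(t)}\cos((s-s')\theta).$$

For fixed $\theta$, this is a quadratic form in the samples with $\|B\|_2\le2n$ and $\|B\|_F^2\le2nN$. By Bernstein's inequality for trigonometric polynomials, $\|g-\mathcal Eg\|_\infty$ is at most twice the maximum of $|g-\mathcal Eg|$ over $8n$ equally spaced points. Hence (13) gives

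$$\|A_t-\mathcal EA_t\|_2\le\|g-\mathcal Eg\|_\infty\le\delta N,$$

except with probability $16n\exp(-c_0\eta^2N/n)$. The same holds for $A_a$.

Each of $P_t$ and $Q_t$ is generated by at most $n$ consecutive windowed samples. The squared modulus of its generating function has the form of $g$ with only these samples kept, and has mean at most $nS_{\max}$. So each of $\|P_t\|_2^2$ and $\|Q_t\|_2^2$ is at most $\delta N+nS_{\max}$, with the same exceptional probability. We now work outside these four exceptional events.

For a finite window, stationarity gives $\mathcal EA_t=\mathcal EA_a$. For the growing window, $a>n$ and $\mathcal EA_t-\mathcal EA_a$ is $t-a$ times the covariance matrix of $n$ consecutive samples. In both cases the difference has norm at most $2nS_{\max}$. By (8),

$$\|H_t-A_a\|_2\le4\delta N+4nS_{\max}\le\eta S_{\min}N/6.$$

The squared weights of the samples present at time $a$ have a sum between $N/3$ and $N$. So at that time $\mathcal E|X(e^{i\theta})|^2$, and hence the spectrum of $\mathcal EA_a$, lies in $[S_{\min}N/3,\ S_{\max}N]$. The spectrum of $A_a$ thus lies in $[S_{\min}N/6,\ 2S_{\max}N]$.

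It follows that the spectrum of $A_a^{-1}H_t$ lies in $[1-\eta,1+\eta]$, and that $H_t$ is positive definite with condition number at most $36S_{\max}/S_{\min}$. The ratio in (12) is then at most $\eta$. Passing to the Euclidean norm completes the proof. □

**Theorem 3** *Let the input satisfy (**A1**), let the window have $m$ terms, and use any of (W1)-(W4). Fix $\nu,\beta>0$ and let $n$ be sufficiently large. The algorithm of Theorem 2, with $C=A_a$ and suitable $k$, delivers $\mathbf x_t^T\mathbf b_t^{(k)}$ with the following guarantees at each time satisfying (**A2**).*

*(i) At cost $O(\log^2n)$ per sample: if $N\ge n^{1+\nu}$, then*

$$\|\mathbf b_t^{(k)}-\mathbf b_t\|_2\le n^{-\beta}\|\mathbf b_t\|_2$$

*with probability at least $1-\exp(-n^{\nu/3})$. For the growing window, this holds with the same probability for all $t\ge n^{1+\nu}$ simultaneously.*

*(ii) At cost $O(\log^c(1/\epsilon)\log^2n)$ per sample, where $0<\epsilon\le1/2$: if $N\ge K_1n\log n$, then the relative error is at most $\epsilon$ with probability at least $1-n^{-\beta}$.*

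*The constant $K_1$ and the implied constants depend only on the process, $m$, $\nu$ and $\beta$.*

**Proof:** For (i), take $\eta=n^{-\nu/4}$ and $k=\lceil4(\beta+1)/\nu\rceil$ in Lemma 5. Then $K\eta^k\le n^{-\beta}$ for large $n$. The exceptional probability is at most $Kn\exp(-c_0Nn^{-1-\nu/2})$. Its sum over all integers $N\ge n^{1+\nu}$ is $O(n^{2+\nu/2}\exp(-c_0n^{\nu/2}))$, and the same bound holds for any single real $N\ge n^{1+\nu}$. For (ii), take $\eta=1/2$ and $k=O(\log(1/\epsilon))$. □

### 3.4 Spectra of the Sample Covariance Matrices

Theorem 1 also gives the spectrum of $A_t$, with no assumption on the data or on the conditioning.

**Theorem 4** *Fix a window with $m$ terms. For all real data and $t>n$, the traces of $A_t,\ldots,A_t^k$ can be delivered at cost $O(k^{c'}\log^2n)$ per sample, where $c'$ depends only on $m$.*

*Consequently, for $0<\epsilon<1$ there is an algorithm with cost per sample polynomial in $\epsilon^{-1}\log n$ which, given any index $i$ at time $t$, delivers the $i$th largest eigenvalue of $A_t$ with error at most $\epsilon\|A_t\|_2$.*

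**Proof:** Let $f=X\tilde X$, $f^\circ=z\,df/dz$, $D=\operatorname{diag}(0,\ldots,n-1)$ and $R=(I-\zeta A_t)^{-1}$. For small real $\zeta$, we take traces in (10) with $\mathbf g=R\mathbf e_0$ and get $g_0\operatorname{tr}R=\sum_i(n-2i)g_i^2$.

Since $DA_t-A_tD=A_n[f^\circ]$ and $D\mathbf e_0=0$, we have $D\mathbf g=\zeta RA_n[f^\circ]R\mathbf e_0$. Therefore

$$\operatorname{tr}R=\frac{n\,\mathbf e_0^TR^2\mathbf e_0-2\zeta\,\mathbf e_0^TR^2A_n[f^\circ]R\mathbf e_0}{\mathbf e_0^TR\mathbf e_0}. \tag{14}$$

Now put

$$F=\begin{bmatrix}f&1&0\\0&f&f^\circ\\0&0&f\end{bmatrix}.$$

The first block row of $(I-\zeta A_n[F])^{-1}$ is $[R,\ \zeta R^2,\ \zeta^2R^2A_n[f^\circ]R]$. Hence the moments of $F$ up to order $k+2$ determine the power series (14) modulo $\zeta^{k+1}$, whose coefficients are the required traces.

The operator $z\,d/dz$ maps a running sum (3) with $v^0=0$ to the running sum with inputs $es\xi_s$. By (9), $f^\circ$ is thus also a polynomial of bounded degree in $O(m)$ running sums. Theorem 1, with the schedule of Theorem 2, proves the first claim.

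Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues. The case $A_t=0$ is detected by the trace, so suppose that $\lambda_1>0$. Put

$$\delta=\epsilon/4,\qquad k=\lceil\delta^{-2}\log_2(4n)\rceil,\qquad \Lambda=2\operatorname{tr}A_t^{k+1}/\operatorname{tr}A_t^k.$$

The ratios of successive traces are nondecreasing, by the Cauchy-Schwarz inequality. So $2\lambda_1\ge\Lambda\ge2(\operatorname{tr}A_t^k/n)^{1/k}\ge\lambda_1$.

For the multiples $\theta$ of $\delta$ in $[0,1+\delta]$, we compute $T_\theta=\operatorname{tr}\phi_\theta(A_t/\Lambda)$, where

$$\phi_\theta(u)=\sum_{k\theta\le j\le k}\binom kju^j(1-u)^{k-j}.$$

On $[0,1]$ we have $0\le\phi_\theta\le1$. By Hoeffding's inequality, $\phi_\theta(u)\le1/(4n)$ for $u\le\theta-\delta$, and $\phi_\theta(u)\ge1-1/(4n)$ for $u\ge\theta+\delta$. Thus $T_\theta\ge i-1/2$ implies $\lambda_i/\Lambda>\theta-\delta$, and $T_\theta<i-1/2$ implies $\lambda_i/\Lambda<\theta+\delta$.

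Since $T_0=n$ and $T_\theta=0$ for $\theta>1$, there is a largest $\theta\le1$ with $T_\theta\ge i-1/2$. It satisfies $|\lambda_i-\theta\Lambda|\le2\delta\Lambda\le\epsilon\lambda_1$. □

## 4 A Lower Bound For Direct Methods

We return to equation (1). By a *direct method* we mean any deterministic algorithm that delivers (2) exactly when its operations are performed exactly. Before $x_t$ arrives, it may store any real numbers depending on $x_1,\ldots,x_{t-1}$, free of charge. We count only the operations performed after $x_t$ arrives.

Fix $t\ge2n+2$, put $n_0=\lfloor n/2\rfloor$, and regard (2) as a rational function $\varphi(x)$ of $x=x_t$. We have

$$A_t=x^2I+xB+A_{t-1},\qquad \mathbf r_t=\mathbf r_{t-1}+x\,\mathbf x_{t-1},$$

where $B$ is the symmetric Toeplitz matrix with first column $[0,x_{t-1},\ldots,x_{t-n+1}]^T$. Expanding at infinity gives

$$\varphi(x)=\sum_{j\ge0}\varphi_jx^{-j},$$

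where each $\varphi_j$ is a polynomial in $x_1,\ldots,x_{t-1}$ with integer coefficients.

**Lemma 6** *The polynomials $\varphi_1,\varphi_3,\ldots,\varphi_{2n_0-1}$ are algebraically independent.*

**Proof:** A polynomial relation among them would persist when we set $x_{n+2}=\cdots=x_{t-1}=0$. As $t\ge2n+2$, this gives $B=0$, $\mathbf x_{t-1}=0$ and $\mathbf x_t=x\mathbf e_0$. Hence

$$\varphi_{2j+1}=(-1)^j\mathbf e_0^TA^j\mathbf r,$$

where $A$ and $\mathbf r$ are formed as in (1) from the correlation sums $\rho_0,\ldots,\rho_n$ of $x_1,\ldots,x_{n+1}$.

The map from these samples to $(\rho_0,\ldots,\rho_n)$ has Jacobian matrix $\operatorname{diag}(2,1,\ldots,1)$ at $(1,0,\ldots,0)$. Its image therefore contains an open set, and the relation would hold for all values of $\rho_0,\ldots,\rho_n$. Choose

$$\rho_j=\frac1n\sum_{l=0}^{n-1}\lambda_l\cos\frac{2\pi lj}n,$$

where $\lambda_0,\ldots,\lambda_{n_0}$ are free and $\lambda_{n-l}=\lambda_l$. Then $A$ is circulant with eigenvalues $\lambda_l$, and $\mathbf r=A\mathbf e_{n-1}$. Therefore

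$$\mathbf e_0^TA^j\mathbf r=\frac1n\sum_{l=0}^{n-1}\lambda_l^{j+1}\cos\frac{2\pi l}n=\sum_{l=0}^{n_0}d_l\lambda_l^{j+1},$$

where $d_l$ is a positive multiple of $\cos(2\pi l/n)$.

At most one of $d_0,\ldots,d_{n_0}$ vanishes. Select $n_0$ indices $l$ with $d_l\ne0$. With respect to these variables, the functions above for $0\le j<n_0$ have Jacobian matrix $[(j+1)d_l\lambda_l^j]$. This is a scaled Vandermonde matrix, nonsingular when the $\lambda_l$ are distinct. So their values fill an open set, and no nonzero relation exists. □

**Theorem 5** *Let $t\ge2n+2$, and let $x_1,\ldots,x_{t-1}$ be algebraically independent over $\mathbb Q$. Then, for all but finitely many values of $x_t$, any given direct method performs at least $\lfloor n/2\rfloor$ operations between reading $x_t$ and delivering $\hat x_{t+1}$.*

**Proof:** Fix $x_1,\ldots,x_{t-1}$. By Lemma 6, the numbers $\varphi_1,\varphi_3,\ldots,\varphi_{2n_0-1}$ are algebraically independent over $\mathbb Q$. In particular, $\varphi$ is not constant.

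The course of the computation on input $x$ is determined by the outcomes of its comparisons. Hence there are only finitely many computation paths with fewer than $n_0$ operations. Consider one of them. Call a quantity *active* if it is $x$ or is computed from an active operand. Each operation with an active result has at most one inactive operand. Let $\mathbb K$ be the field generated over $\mathbb Q$ by these inactive operands. Its transcendence degree is less than $n_0$.

The output along this path is either constant or an element of $\mathbb K(x)$. In the second case, all coefficients of its expansion at infinity lie in $\mathbb K$. In neither case can it equal $\varphi$ as a rational function. It therefore agrees with $\varphi$ at only finitely many $x$, and a direct method can follow this path only for those $x$. □

Almost every point of $\mathbb R^{t-1}$ has algebraically independent coordinates. For a Gaussian process satisfying (A1), the vector $(x_1,\ldots,x_t)$ has a density. Combining Theorems 3 and 5, we obtain the gap announced in the title.

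**Corollary 2** *Let $\{x_t\}$ be a zero-mean stationary Gaussian process with spectral density bounded above and away from zero. Fix $\nu,\beta>0$ and let $n$ be sufficiently large.*

*(i) With probability $1$, a direct method for (2) performs at least $\lfloor n/2\rfloor$ operations at every time $t\ge2n+2$.*

*(ii) There is an algorithm with cost $O(\log^2n)$ per sample which, with probability at least $1-\exp(-n^{\nu/3})$, delivers at every time $t\ge n^{1+\nu}$ the prediction of a conjugate gradient iterate within relative distance $n^{-\beta}$ of the solution of (1).*

The same argument applies to the polynomial $\mathbf e_0^TA_t^k\mathbf r_t$ in $x$, for $1\le k<n_0$. Under the specialization in Lemma 6, its coefficients of even order become $\binom kj\mathbf e_0^TA^j\mathbf r$, $0\le j\le k$, which are algebraically independent. Computing it thus takes more than $k$ operations for almost all data. So the power of $k$ in Theorem 1 cannot be replaced by a power of $\log k$.

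## 5 Concluding Remarks

The saving in Theorem 2 does not come from operating on very long numbers. Take $C=I$, a growing or sliding rectangular window, integer samples of $B$ bits, and times $n<t\le T$. The numbers $m_j$ and $m_j'$ in (11) are integers of $b=O(k(B+\log T))$ bits. The constructions of §2 can be carried out using only sums, products and truncations of integer polynomials, so they can be performed modulo a power of $2$ with $O(b)$ bits. If the products are formed by fast integer multiplication and (11) is solved in rational arithmetic, the exact output takes a number of bit operations per sample polynomial in $k$, $B$ and $\log T$.

The results are asymptotic. The powers of $k$ and the constants are large, and we have neither run numerical experiments nor analyzed a floating point implementation. The algorithm delivers predictions rather than all $n$ coefficients, which could not be written down in the time allowed.

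Finally, Theorem 5 concerns exact answers, while the accuracy given by (12) needs a number of iterations polynomial in the condition number. We do not know whether (2) can be approximated for arbitrary data at a cost per sample that is polylogarithmic in both $n$ and the condition number.

## References

[1] G. Ammar and W. Gragg, *Superfast Solution of Real Positive Definite Toeplitz Systems*, SIAM J. Matrix Anal. Appl., V9 (1988), pp. 61–76.

[2] T. Barnwell, *Recursive Windowing for Generating Autocorrelation Coefficients for LPC Analysis*, IEEE Trans. Acoust. Speech Signal Process., V29 (1981), pp. 1062–1066.

[3] G. Baxter, *An Analytic Problem Whose Solution Follows from a Simple Algebraic Identity*, Pacific J. Math., V10 (1960), pp. 731–742.

[4] R. Brent, F. Gustavson and D. Yun, *Fast Solution of Toeplitz Systems of Equations and Computation of Padé Approximants*, J. Algorithms, V1 (1980), pp. 259–295.

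[5] P. Bürgisser, M. Clausen and M. Shokrollahi, *Algebraic Complexity Theory*, Springer-Verlag, Berlin, 1997.

[6] R. Chan and G. Strang, *Toeplitz Equations by Conjugate Gradients with Circulant Preconditioner*, SIAM J. Sci. Statist. Comput., V10 (1989), pp. 104–119.

[7] T. Chan, *An Optimal Circulant Preconditioner for Toeplitz Systems*, SIAM J. Sci. Statist. Comput., V9 (1988), pp. 766–771.

[8] J. Cioffi and T. Kailath, *Fast, Recursive-Least-Squares Transversal Filters for Adaptive Filtering*, IEEE Trans. Acoust. Speech Signal Process., V32 (1984), pp. 304–337.

[9] P. Deift, *Integrable Operators*, Amer. Math. Soc. Transl. Ser. 2, V189 (1999), pp. 69–84.

[10] M. Fischer and L. Stockmeyer, *Fast On-Line Integer Multiplication*, J. Comput. System Sci., V9 (1974), pp. 317–331.

[11] G. Frandsen, J. Hansen and P. Miltersen, *Lower Bounds for Dynamic Algebraic Problems*, Inform. and Comput., V171 (2001), pp. 333–349.

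[12] W. Gardner, *Efficient Convolution without Input-Output Delay*, J. Audio Eng. Soc., V43 (1995), pp. 127–136.

[13] I. Gohberg and A. Semencul, *On the Inversion of Finite Toeplitz Matrices and Their Continuous Analogs*, Mat. Issled., V7 (1972), pp. 201–223.

[14] G. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, 2010.

[15] L. Ljung, M. Morf and D. Falconer, *Fast Calculation of Gain Matrices for Recursive Estimation Schemes*, Internat. J. Control, V27 (1978), pp. 1–19.

[16] M. Ng and R. Chan, *Fast Iterative Methods for Least Squares Estimations*, Department of Mathematics, University of Hong Kong, September 1992.

[17] M. Ng and R. Plemmons, *Fast Recursive Least Squares Adaptive Filtering by Fast Fourier Transform-Based Conjugate Gradient Iterations*, SIAM J. Sci. Comput., V17 (1996), pp. 920–941.

[18] M. Rudelson and R. Vershynin, *Hanson-Wright Inequality and Sub-Gaussian Concentration*, Electron. Commun. Probab., V18 (2013), no. 82.

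[19] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd Ed., SIAM, Philadelphia, 2003.

[20] D. Slock and K. Maouche, *The Fast Subsampled-Updating Recursive Least-Squares (FSU RLS) Algorithm for Adaptive Filtering Based on Displacement Structure and the FFT*, Signal Processing, V40 (1994), no. 1.

[21] H. Xiao and W. Wu, *Covariance Matrix Estimation for Stationary Time Series*, Ann. Statist., V40 (2012), pp. 466–493.
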